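# The Logarithmic Cost of Unmodeled Dynamics in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast a finite-dimensional model can be identified from one open-loop experiment, in Gaussian noise, when the unmodeled dynamics is bounded in $\mathcal H_2$ or $\mathcal H_\infty$. The input is a fixed infinite sequence of finite power. We show that no such input achieves the parametric rate: for every algorithm, the worst-case error is at least of order $\sqrt{\log n/n}$ for infinitely many data lengths $n$. Almost every i.i.d. input with zero mean, unit variance and finite fourth moment achieves this order. For the one-tap model we also obtain constants. The normalized squared error has upper limit at least $1/e$ for every input of power at most one. It converges to $e^{\gamma_E-1}$ for these i.i.d. inputs, where $\gamma_E$ is Euler's constant. It converges to less than $8/(7e)$ for a unit-power input, with no amplitude constraint, built from a hyperbolic tiling. For the one-tap model the logarithm disappears if the input may depend on $n$.

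**Keywords:** unmodeled dynamics, sample complexity, input design, instrument variables, Toeplitz determinants

## I. INTRODUCTION

A model of restricted complexity leaves part of a system unexplained. The unexplained part responds to the same input as the model, so it does not average out as noise does. This paper asks how much additional data it costs.

Saligrama [11] measures an algorithm by the probability that its worst-case error exceeds a threshold. For unmodeled dynamics in an $\ell_1$ ball, that paper reports a sample complexity of order $\epsilon^{-2}$ at accuracy $\epsilon$. For an $\mathcal H_2$ ball, its Theorem 4 characterizes consistency through the existence of suitable instruments, without a rate. It then observes that the squared normalized autocorrelations of an i.i.d. input do not have a vanishing sum, and suggests that suitable inputs are rare. This leaves open whether the order $\epsilon^{-2}$ extends to $\mathcal H_2$, and which inputs are best.

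Related work does not settle these questions. Polynomial sample complexity for specially designed inputs is obtained in [16], and the lower bounds in [18] come from the noiseless problem. The minimax rates in [4] concern the whole impulse response under decay assumptions. The bounds in [15] use repeated independent experiments. Those in [12] hold for each fixed system with high probability over a random input, whereas here one input must serve all systems. We know of no earlier lower bound showing that every fixed input misses the rate $n^{-1/2}$ for a model of fixed order with orthogonal unmodeled dynamics.

Section II formulates the problem, and Section III relates it to a quadratic program. Section IV proves the lower bound, from which it follows that the order $\epsilon^{-2}$ does not extend to $\mathcal H_2$ or $\mathcal H_\infty$. Section V gives matching upper bounds in terms of the spectral flatness of the input. Section VI shows that white noise has the optimal order, contrary to the suggestion in [11]. It also constructs an input whose one-tap constant is within a factor $8/7$ of the lower bound.

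*a) Notation:* The variable $z$ is the unit delay, and a sequence $(f_k)_{k\ge0}$ is identified with $f(z)=\sum f_kz^k$. The spaces $\mathcal H_2,\mathcal H_\infty$ are the Hardy spaces of the unit disc [2]. Coefficients are real unless stated otherwise. $P_n$ retains the first $n$ coefficients. We write $f^{[t]}(\omega)=f(e^{-t+i\omega})$, and $\int$ without limits is the mean over $\omega\in[-\pi,\pi]$. Logarithms are natural. Positive constants $c,C$ may change from line to line but do not depend on the data length.

## II. PROBLEM FORMULATION

Let $F$ be a stable real-rational all-pass function of degree $m\ge1$. The model class is $\mathcal G=\mathcal H_2\ominus F\mathcal H_2$, and $\Pi$ is the orthogonal projection onto it. This is the decomposition of [11, Section V-B]. For $\gamma>0$ and $p\in\{2,\infty\}$, let

$$\mathcal S_p=\{G+F\Delta \mid G\in\mathcal G,\ \Delta\in\mathcal H_p,\ \|\Delta\|_p\le\gamma\}.$$

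The choice $F=z^m$ gives FIR models. The choice $F=z$ gives the *one-tap model* $H=\theta+z\Delta$.

The system starts at rest and is driven by a known input $u$. We observe

$$y=P_n(uH)+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0.$$

Fix $\xi\in(0,1)$. Define $q$ by $\mathrm{Prob}\{|\zeta|>q\}=\xi$, where $\zeta$ is standard normal.

**Definition 1:** The *uniform radius* is the infimum of those $\epsilon$ for which some algorithm $\hat G(y)$ satisfies

$$\mathrm{Prob}\Big\{\sup_{H\in\mathcal S_p}\|\hat G(y)-\Pi H\|_2>\epsilon\Big\}\le\xi .$$

The *minimax radius* is defined with the supremum outside the probability. The symbol $R_n$ denotes either radius, for either value of $p$. The sample complexity is $L(\epsilon)=\min\{n\mid R_n\le\epsilon\}$.

All results hold for all four choices. We prove lower bounds for the smallest of them, the minimax radius over $\mathcal S_\infty$. We prove upper bounds for the largest, the uniform radius over $\mathcal S_2$. For a random input, $R_n$ is computed for the realized sequence.

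**Definition 2:** The *power* of $u$ is $\limsup_n n^{-1}\sum_{k<n}|u_k|^2$.

Put $U_t=\sqrt{2t}\,u^{[t]}$. If $u$ has power at most $P$, summation by parts gives, as $t\to0$,

$$\|U_t\|_2^2\le P+o(1),\qquad \|\partial_\omega U_t\|_2+\|\partial_tU_t\|_2=O(1/t). \tag{1}$$

Conversely, if $\|U_t\|_2$ stays bounded then $u$ has finite power, since $\sum_{k<n}|u_k|^2\le e^2\|u^{[1/n]}\|_2^2$.

## III. RADIUS OF UNCERTAINTY AND INSTRUMENTS

Our first lemma converts a system with a small response into a lower bound. It combines reduction to a one-dimensional subproblem, as in [1], with the classical truncation by an outer function.

**Lemma 1:** Let $0<d<\sigma q$. There is $C_0=C_0(d,\sigma,\xi,\gamma,F)$ such that, for every zero $a$ of $F$ and every $f\in\mathcal H_2$ with $\|P_n(uf)\|_2\le1$,

$$R_n\ge d\sqrt{1-|a|^2}\,|f(a)|\,e^{-C_0\|f\|_2^2}.$$

*Proof:* Assume $f(a)\ne0$. Choose $K$ with $\mathrm{Prob}\{\sigma|\zeta|\le d\}+\sigma/K<1-\xi$. Since $\Pi$ is bounded on $\mathcal H_\infty$ and $F$ is all-pass, there is $\beta>0$ such that $\|H\|_\infty\le K\beta$ implies $H\in\mathcal S_\infty$.

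Let $\Omega$ be the real outer function with boundary modulus $\min(1,\beta/|f|)$. Poisson's formula and $\log^+x\le x^2$ give

$$\log|\Omega(a)|\ge-\frac{1+|a|}{1-|a|}\,\frac{\|f\|_2^2}{\beta^2}.$$

Put $H_1=f\Omega$. Then $sH_1\in\mathcal S_\infty$ for $|s|\le K$. The response $v=P_n(uH_1)=P_n(\Omega P_n(uf))$ has norm at most one. Also $(\Pi H_1)(a)=H_1(a)$, so $\|\Pi H_1\|_2\ge\sqrt{1-|a|^2}\,|H_1(a)|$. It remains to show that $R_n\ge d\|\Pi H_1\|_2$.

The data $sv+w$ can be simulated from the scalar $Y=s+\sigma\zeta$, by adding to $Yv$ independent Gaussian noise of covariance $\sigma^2(I-vv^T)$. A smaller radius would therefore give a randomized estimate of $s$ from $Y$ that is accurate to $d$ with probability at least $1-\xi$, for every $|s|\le K$.

Draw $s$ uniformly from $[-K,K]$, and let $p_\sigma$ be the density of $\sigma\zeta$. The success probability is at most

$$\mathrm{Prob}\{|Y|>K\}+\frac1{2K}\int_{-K}^K\sup_x\int_{x-d}^{x+d}p_\sigma(y-s)\,ds\,dy\le\frac\sigma K+\mathrm{Prob}\{\sigma|\zeta|\le d\}.$$

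This contradicts the choice of $K$. ■

*Remark:* Replacing $H_1$ by its Fejér means and passing to the limit shows that the lemma also holds when the systems are required to be rational, as in [11].

For $\lambda>0$ define

$$J_n(\lambda)=\min\{\|P_n(uf)\|_2^2+\lambda\|f\|_2^2 \mid f\in\mathcal H_2,\ f(0)=1\}. \tag{2}$$

The minimizer has degree less than $n$. The value $J_n(\lambda)$ is at least $\lambda$ and is nondecreasing in $n$.

**Lemma 2:** For the one-tap model, with $d$ and $C_0$ as above,

$$\frac{d\,e^{-C_0/\lambda}}{\sqrt{J_n(\lambda)}}\le R_n\le\frac{\sigma q+\gamma\sqrt\lambda}{\sqrt{J_n(\lambda)-\lambda}}.$$

The upper bound is achieved by a linear algorithm.

*Proof:* Let $f$ be the minimizer, $g=P_n(uf)$ and $J=J_n(\lambda)$. Lemma 1 applied to $f/\sqrt J$ gives the lower bound.

For the upper bound assume $J>\lambda$. Optimality of $f$ gives $\langle g,P_n(uH)\rangle+\lambda\langle f,H\rangle=JH(0)$ for all $H$. For $H=\theta+z\Delta$ this reads

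$$\langle g,y\rangle=(J-\lambda)\theta-\lambda\langle f-1,z\Delta\rangle+\langle g,w\rangle.$$

Use $g$ as the instrument, so that $\hat\theta=\langle g,y\rangle/(J-\lambda)$. Since $J-\lambda=\|g\|_2^2+\lambda\|f-1\|_2^2$, the worst-case error is at most $(\gamma\sqrt\lambda+\sigma|\zeta|)/\sqrt{J-\lambda}$ with $\zeta$ standard normal. ■

## IV. A LOWER BOUND FOR ALL INPUTS

The lower bound rests on an inequality that couples all data lengths up to $N$. Ratios of successive Toeplitz determinants are classical [6], as is exponential rescaling of Toeplitz matrices [9]. The observation we add is that rescaling can be paid for entirely by increasing $\lambda$.

Let $T_{N,t}$ be the $N\times N$ lower triangular matrix with entries $u_{i-j}e^{-t(i-j)}$, $0\le j\le i<N$.

**Lemma 3:** For every input of finite power, every $\lambda>0$ and every $t>0$,

$$\prod_{n=1}^NJ_n(\lambda)\le\det\big(\lambda e^{2Nt}I+T_{N,t}^*T_{N,t}\big)\le\big(\lambda e^{2Nt}+\|u^{[t]}\|_2^2\big)^N. \tag{3}$$

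This also holds for complex inputs, with complex $f$ in (2).

*Proof:* Let $M_n=\lambda I+T_{n,0}^*T_{n,0}$. Deleting its first row and column leaves $M_{n-1}$. Hence $J_n=1/(M_n^{-1})_{00}=\det M_n/\det M_{n-1}$, and the product equals $\det M_N$.

Expansion in principal minors and the Cauchy–Binet formula give

$$\det M_N=\sum_{|A|=|B|}\lambda^{N-|B|}\,|\det T_{N,0}[A,B]|^2,$$

where $A$ and $B$ are sets of rows and columns. Write $\Sigma A$ for the sum of the elements of $A$. Then

$$\det T_{N,0}[A,B]=e^{t(\Sigma A-\Sigma B)}\det T_{N,t}[A,B].$$

Passing to complements,

$$\Sigma A-\Sigma B=\Sigma B^c-\Sigma A^c\le N(N-|B|).$$

Each term is therefore at most $(\lambda e^{2Nt})^{N-|B|}|\det T_{N,t}[A,B]|^2$. Summing gives the first inequality. The second is Hadamard's inequality. ■

### A. One-Tap Model

**Theorem 1:** For the one-tap model and every input of power at most one,

$$\liminf_{N\to\infty}\ \max_{N/\log^2N\le n\le N}\ \frac{nR_n^2}{\log n}\ \ge\ \frac{\sigma^2q^2}{e}.$$

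*Proof:* Let $u$ be any real or complex input of power at most $P$, where $P>0$. Choose $t$ by

$$e^{2Nt}=N/\log^2N,\qquad\text{so that}\quad 2t\sim\frac{\log N}{N}. \tag{4}$$

By (1) and (3),

$$\frac1N\sum_{n\le N}\log J_n(\lambda)\le\log\frac{PN}{\log N}+o(1).$$

Suppose that, for infinitely many $N$, we have $J_n\ge cn/\log n$ throughout $N/\log^2N\le n\le N$. Use $J_n\ge\lambda$ for smaller $n$. By Stirling's formula the left side is then at least $\log\frac{cN}{e\log N}+o(1)$, which forces $c\le eP$. Thus, for every $\lambda>0$,

$$\limsup_{N\to\infty}\ \min_{N/\log^2N\le n\le N}\frac{J_n(\lambda)\log n}{n}\le eP. \tag{5}$$

Take $P=1$ and apply Lemma 2. Then let $\lambda\to\infty$, and finally $d\uparrow\sigma q$. ■

### B. General Model Classes

We move a zero of $F$ to the origin by the change of variable that underlies Laguerre models [17].

**Theorem 2:** For every $F$ and every input of finite power, $\limsup_n nR_n^2/\log n>0$.

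*Proof:* Let $F(a)=0$ and $b(z)=(a-z)/(1-\bar az)$, so that $b\circ b$ is the identity. We first check that $\tilde u=u\circ b$ has finite power.

For $1/2<r<1$, the map $b$ sends $\{|z|\le r\}$ into $\{|z|\le r_1\}$, where $r_1=(r+|a|)/(1+|a|r)$. Here $1-r_1\ge c(1-r)$ and $r_1-|a|\ge c$. Majorize $|u|^2$ by its harmonic extension from $|z|=r_1$. The mean value property and $b(0)=a$ give

$$\int|\tilde u(re^{i\omega})|^2\le\frac{r_1+|a|}{r_1-|a|}\int|u(r_1e^{i\omega})|^2\le\frac C{1-r},$$

as required.

Apply (5) to $\tilde u$ with $\lambda=1$. For infinitely many $k$ there is a complex polynomial $h$ with

$$\|h\|_2\le1,\qquad\|P_k(\tilde uh)\|_2\le1,\qquad|h(0)|^2\ge c\,\frac{\log k}{k}.$$

Put $f=h\circ b$, so that $f(a)=h(0)$. Write

$$uf=(P_k(\tilde uh))\circ b+E.$$

Composition with $b$ is bounded on $\mathcal H_2$. So $f$ and the first term on the right have norms at most $C$.

By Cauchy–Schwarz, the $j$th coefficient of $\tilde uh$ is $O(\sqrt j)$. On $|z|=1/2$ we have $|b|\le\rho<1$, and hence $|E|\le C\sqrt k\,\rho^k$. It follows that $\|P_nE\|_2\le C2^n\sqrt k\,\rho^k$. This tends to zero for $n=\lfloor c_1k\rfloor$, where $c_1>0$ satisfies $2^{c_1}\rho<1$. For these $n$, $\|P_n(uf)\|_2\le C$.

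Write $f=f_1+if_2$, where $f_1,f_2$ have real coefficients. Both satisfy the same norm bounds, because $u$ is real. One of them has modulus at least $|h(0)|/2$ at $a$. Divide it by $C$ and apply Lemma 1. ■

### C. Known Data Length

The preceding theorems use the same input at different data lengths. This hypothesis is needed, as the time-stretched pulse of acoustics [13] shows.

**Proposition 1:** For the one-tap model and each large $n$, there is an input depending on $n$, with $|u_k|\le1$, for which $R_n\le C/\sqrt n$.

*Proof:* Let $N=\lfloor(n-1)/4\rfloor$ and $\psi(\omega)=N\omega+N\omega|\omega|/\pi$. The Fourier coefficients $a_k$ of $e^{i\psi}$ are real. We have $N\le\psi'\le3N$ and $|\psi''|=2N/\pi$ for $\omega\neq0$. Van der Corput's second derivative bound gives $|a_k|\le C_1/\sqrt N$.

Both $e^{i\psi}$ and $\psi'$ are continuous and periodic. If $k$ is at distance $D>0$ from $[N,3N]$, integration by parts therefore gives $|a_k|\le 2N/(\pi D^2)$.

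Thus $A=\sum_{k=0}^{4N}a_kz^k$ differs from $e^{i\psi}$ by $O(N^{-1/2})$ in $L^2$ and by $O(1)$ in $L^\infty$. Consequently $\||A|^2-1\|_2=O(N^{-1/2})$. Take $u=\sqrt N A/C_1$. For every $f\in\mathcal H_2$,

$$|f(0)|=\Big|\langle P_n(Af),A\rangle+\int f\,(1-|A|^2)\Big|\le\frac C{\sqrt N}\big(\|P_n(uf)\|_2+\|f\|_2\big).$$

Hence $J_n(1)\ge cn$, and Lemma 2 applies. ■

## V. EXACT RATES AND SPECTRAL FLATNESS

The ratio of the geometric to the arithmetic mean of a spectrum is a standard measure of flatness [5]. We use a version for exponentially windowed inputs, normalized for unit power. Let

$$X(t,\delta)=\int\log(|U_t|^2+\delta^2).$$

**Definition 3:** An input of finite power has *flatness* $\kappa>0$ if $X(t,\delta)\to\log\kappa$ as $\delta\to0$, uniformly in $0<t\le\delta$.

**Theorem 3:** Suppose $u$ has flatness $\kappa$. Then $R_n=O(\sqrt{\log n/n})$ for every $F$. For the one-tap model,

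$$\lim_{n\to\infty}\frac{nR_n^2}{\log n}=\frac{\sigma^2q^2}{e\kappa}.$$

Linear algorithms achieve both.

Before the proof we record a consequence of flatness. Let $W_t=(|U_t|^2+t^2)^{1/2}$. Then, as $t\to0$,

$$\int|\log W_t|=O(1),\qquad\int_{E_t}|\log W_t|\to0\ \text{ whenever }\operatorname{meas}E_t\to0. \tag{6}$$

Indeed, the $L^1$ distance from $2\log W_t$ to $\log(|U_t|^2+\delta^2)$ is $X(t,\delta)-X(t,t)$, which is small for small $\delta$. For fixed $\delta$, the latter function is bounded in $L^2$ by (1).

**Lemma 4:** Suppose $u$ has flatness $\kappa$, and fix $\lambda>0$ and $0<\alpha<1/2$. For each $n$ let $f\in\mathcal H_2$ satisfy $\|P_n(uf)\|_2^2+\lambda\|f\|_2^2\le1$. Put

$$\tau=\frac{(1+\alpha)\log n}{2n},\qquad\tau'=(1+\alpha)\tau,\qquad h=\frac f{\sqrt{2\tau}}.$$

Then, for large $n$ and uniformly in $f$,

$$\int\log^+|h^{[s]}|\le C\qquad(s=\tau,\tau'). \tag{7}$$

Moreover,

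$$\limsup_n|h(0)|^2\le\kappa^{-1}(1+\alpha)^{-1/\alpha}. \tag{8}$$

*Proof:* Let $g=P_n(uf)$ and $r=uf-g$. Cauchy–Schwarz and (1) give $\|r^{[1/n]}\|_1\le C\sqrt n$. The function $r/z^n$ is analytic, so its integral means increase with the radius. For $s\in\{\tau,\tau'\}$ we obtain

$$\|r^{[s]}\|_1\le Ce^{-ns}\sqrt n\le Cn^{-\alpha/2}.$$

Put $\tilde W_s=\sqrt{\tau/s}\,W_s$. We have $|(uf)^{[s]}|=\sqrt{\tau/s}\,|U_s||h^{[s]}|$ and $0\le W_s-|U_s|\le s$. Also $s\|h\|_2=O(\sqrt\tau)$. Hence

$$\big\|\,|g^{[s]}|-\tilde W_s|h^{[s]}|\,\big\|_1\le Cn^{-\alpha/2}. \tag{9}$$

Since $\log^+|h^{[s]}|\le\tilde W_s|h^{[s]}|+|\log\tilde W_s|$, the bound (7) follows from (6), (9) and $\|g\|_2\le1$.

To prove (8), it suffices to consider a subsequence on which $|h(0)|$ is bounded away from zero. Jensen's inequality and (7) then give $\int\big|\log|h^{[s]}|\big|\le C$. Let $\eta=n^{-\alpha/4}$ and

$$A(s)=\int\log(|g^{[s]}|+\eta),\qquad B(s)=\int\log(|h^{[s]}|+\eta).$$

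Consider the function

$$D_s=\log\frac{\tilde W_s|h^{[s]}|+\eta}{|h^{[s]}|+\eta}-\log\tilde W_s .$$

The fraction lies between $1$ and $\tilde W_s$, so $|D_s|\le|\log\tilde W_s|$. The set where $|h^{[s]}|\le\eta^{1/2}$ or $\tilde W_s\le\eta^{1/4}$ has measure $O(1/\log n)$. Off this set, $D_s\to0$ uniformly. Thus $\int|D_s|\to0$ by (6).

By (9), replacing $|g^{[s]}|$ by $\tilde W_s|h^{[s]}|$ changes $A(s)$ by at most $Cn^{-\alpha/2}/\eta=o(1)$. Therefore

$$A(s)=B(s)+\tfrac12\log(\kappa\tau/s)+o(1)\qquad(s=\tau,\tau'). \tag{10}$$

The functions $\log(|g|+\eta)$ and $\log(|h|+\eta)$ are subharmonic. It follows that $A$ is convex in $s$, and that $B(\tau)\ge B(\tau')\ge\log|h(0)|$. Also $A(0)\le\log(1+\eta)$, because $\|g\|_2\le1$. Convexity on $[0,\tau']$ now gives

$$(1+\alpha)A(\tau)\le A(\tau')+o(1).$$

Substituting (10) and using $B(\tau')\le B(\tau)$, we obtain

$$\alpha\big(2B(\tau)+\log\kappa\big)\le-\log(1+\alpha)+o(1).$$

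This implies (8). ■

*Proof of Theorem 3:* (general $F$) Take $\lambda=1$ and $\alpha=1/4$. By (7) and Poisson's inequality, $h$ is uniformly bounded on a fixed smaller disc that contains the zeros of $F$ in its interior. The projection $\Pi f$ is a linear function of finitely many values and derivatives of $f$ at those zeros. By homogeneity, for all $f\in\mathcal H_2$,

$$\|\Pi f\|_2\le\rho_n\big(\|P_n(uf)\|_2^2+\|f\|_2^2\big)^{1/2},\qquad\rho_n=C\sqrt{\log n/n}.$$

Extend the linear map $(P_n(uf),f)\mapsto\Pi f$ to $\mathbb R^n\oplus\mathcal H_2$ by orthogonal projection. This gives operators $Q,Q'$ into $\mathcal G$, of norm at most $\rho_n$, with $\Pi f=QP_n(uf)+Q'f$. For $H=G+F\Delta$,

$$Qy=(I-Q')G-Q'F\Delta+Qw.$$

When $\rho_n\le1/2$, the estimate $(I-Q'|_{\mathcal G})^{-1}Qy$ has worst-case error at most $2\gamma\rho_n+2\|Qw\|_2$. Since $\mathbb E\|Qw\|_2^2\le m\sigma^2\rho_n^2$, Markov's inequality gives $R_n=O(\rho_n)$.

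(one-tap model) Fix $\lambda$, and for $n\ge2$ put

$$x_n=\log\frac{J_n(\lambda)\log n}{e\kappa n}.$$

Apply (8) to the normalized minimizer in (2), and let $\alpha\to0$. This gives $\liminf x_n\ge0$.

For the reverse bound, choose $t$ as in (4), and let $M$ be the matrix in the middle of (3). Fix $\delta>0$ and put $\varphi=|U_t|^2+\delta^2$. For large $N$ we have $2t\lambda e^{2Nt}\le\delta^2$. Hence every complex polynomial $v$ of degree less than $N$ satisfies

$$2t\,v^*Mv\le\int\varphi|v|^2.$$

Apply Hadamard's inequality in the orthonormal basis

$$v_j=N^{-1/2}\sum_{k<N}\big(ze^{-i(\omega_0+2\pi j/N)}\big)^k,\qquad 0\le j<N.$$

Each $|v_j|^2$ is a translate of the Fejér kernel $K_N$. Averaging over $\omega_0$ gives

$$\frac1N\log\det(2tM)\le\int\log(K_N*\varphi)\le X(t,\delta)+\delta^{-2}\|K_N*\varphi-\varphi\|_1.$$

By (1), translation by $s$ changes $\varphi$ in $L^1$ by at most $C\min(1,|s|/t)$. Since $Nt\to\infty$, the last term tends to zero. Letting $\delta\to0$ and using (3), we obtain

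$$\frac1N\sum_{n\le N}\log J_n\le\log\frac{\kappa N}{\log N}+o(1).$$

By Stirling's formula, this says that $\limsup_N N^{-1}\sum_{n=2}^Nx_n\le0$.

Monotonicity of $J_n$ gives $x_k\ge x_n-\log(k/n)$ for $k\ge n$. Suppose $x_n\ge2c>0$ infinitely often. Then $x_k\ge c$ for $n\le k\le e^cn$. Since $\liminf x_n\ge0$, the average up to $e^cn$ is at least $c(1-e^{-c})-o(1)$, a contradiction.

Thus $J_n(\lambda)\sim e\kappa n/\log n$ for every $\lambda$. In Lemma 2, let $\lambda\to0$ for the upper bound. For the lower bound, let $\lambda\to\infty$ and then $d\uparrow\sigma q$. ■

*Remark:* The limit does not depend on $\gamma$. Any positive amount of unmodeled dynamics eventually costs the full logarithm.

## VI. CHOICE OF INPUTS

### A. White Noise

**Theorem 4:** Let the $u_k$ be i.i.d. with mean zero, variance one and finite fourth moment. Almost surely, $u$ has power one and flatness $e^{-\gamma_E}$. Hence $R_n=O(\sqrt{\log n/n})$ for every $F$, and for the one-tap model

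$$\frac{nR_n^2}{\log n}\longrightarrow e^{\gamma_E-1}\sigma^2q^2 .$$

Let $Z$ be a standard complex Gaussian variable. Then $|Z|^2$ is exponential with mean one, and $\mathbb E\log|Z|^2=-\gamma_E$. We need a quantitative limit theorem of Salem–Zygmund type [10], whose proof is in the appendix.

**Lemma 5:** Let $u$ be as in Theorem 4 and $t_j=j^{-6}$. Let $\varphi_j:\mathbb C\to\mathbb R$ be deterministic smooth functions whose derivatives of orders one to three are $O(j^{1/4})$. Almost surely,

$$\sup_{t_{j+1}\le t\le t_j}\Big|\int\varphi_j(U_t)-\mathbb E\varphi_j(Z)\Big|=O(j^{-1/2}).$$

*Proof of Theorem 4:* The power is one by the law of large numbers. Let $\delta_j=j^{-1/12}$ and $t\in[t_{j+1},t_j]$.

Lemma 5 applied to $\log(|x|^2+\delta_j^2)$ gives $X(t,\delta_j)\to-\gamma_E$. Applied to $\delta_j/(|x|^2+\delta_j)$, it shows that $\{|U_t|^2\le\delta_j\}$ has measure $O(\delta_j\log j)$. Splitting the integral over this set and its complement,

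$$0\le X(t,\delta_j)-X(t,t)\le\delta_j+2\log(1/t)\,O(\delta_j\log j)\to0.$$

So $X(t,t)\to-\gamma_E$.

Lemma 5 also gives $X(t,\delta)\to\mathbb E\log(|Z|^2+\delta^2)$ for every rational $\delta>0$. These limits decrease to $-\gamma_E$ as $\delta\to0$. Since $X$ is increasing in $\delta$, Definition 3 is satisfied. Now apply Theorem 3. ■

### B. An Input That Outperforms White Noise

High flatness requires $(1-|z|^2)|u(z)|^2$ to be nearly constant, which suggests spacing the zeros of $u$ evenly in the hyperbolic metric. This is a variant of Hedenmalm's geometric zero packing problem. The idea of placing the zeros on a hyperbolic lattice is taken from [7], [8].

**Theorem 5:** There is a deterministic real input with $n^{-1}\sum_{k<n}u_k^2\to1$ and flatness $\kappa>7/8$.

*Proof:* Give the disc the metric $2|dz|/(1-|z|^2)$, with Laplacian $\nabla^2$. Take a triangle with angles $\pi/18,\pi/2,\pi/3$, with the first vertex at $0$ and a side on the real axis. Let $\Gamma$ be the orientation-preserving subgroup of its reflection group. The quotient $\Sigma$ is a sphere of area $4\pi/18$, with cone points of orders $18,2,3$. Write $\langle\cdot\rangle$ for the area mean on $\Sigma$.

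There is a $\Gamma$-invariant solution of

$$\nabla^2V=4\pi\sum_{p\in\Gamma0}\delta_p-1,$$

because the right side has total mass zero on the compact quotient. It is unique up to a constant, which we fix by $\langle e^V\rangle=1$.

Since $\nabla^2\log(1-|z|^2)=-1$, there is an analytic function $u$, with simple zeros on $\Gamma0$, such that

$$e^V=(1-|z|^2)|u(z)|^2.$$

Uniqueness gives $V(\bar z)=V(z)$. After multiplication by a unimodular constant, $u$ therefore has real coefficients. These coefficients are the input.

Large circles equidistribute on a compact hyperbolic surface [3]. Applied to a smooth finite cover of $\Sigma$, this says that $\int\varphi(re^{i\omega})\to\langle\varphi\rangle$ as $r\to1$, for every continuous $\Gamma$-invariant $\varphi$. Taking $\varphi=e^V$ gives $(1-r^2)\sum u_k^2r^{2k}\to1$. The Hardy–Littlewood Tauberian theorem gives the assertion about power.

Equidistribution also holds for $V$ itself. For small $\eta$, write $V$ as a continuous invariant function plus

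$$-2\sum_{p\in\Gamma0}\log^+\frac{\eta}{\operatorname{dist}(\cdot,p)}.$$

The points $p$ are uniformly separated, so a circle of large hyperbolic length $\ell$ meets $O(\ell)$ of their $\eta$-neighborhoods. Its length within distance $x\le\eta$ of any point is $O(x)$. The singular part therefore has circle mean $O(\eta)$, and it has area mean $O(\eta^2)$. Now let $\eta\to0$.

We have shown that $X(t,0)\to\langle V\rangle$, and that $X(t,\delta)\to\langle\log(e^V+\delta^2)\rangle$ for fixed $\delta>0$. By monotonicity in $\delta$, the flatness exists and equals $\kappa=e^{\langle V\rangle}$.

To estimate it, let $v:(0,1)\to\mathbb R$ be the increasing rearrangement of $V$ with respect to normalized area. The appendix shows that $v$ is continuous and piecewise smooth, with

$$v'(x)\le\max\Big\{\frac{1-x}{x(1+x)},\ \frac16\Big\}. \tag{11}$$

The first entry is the larger one for $x\le3/4$. Hence $v_1-v$ is nondecreasing, where

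$$v_1(x)=\log\frac x{(1+x)^2}+\frac{(x-3/4)_+}{6}.$$

Chebyshev's integral inequality, $\int_0^1e^v=1$, and Jensen's inequality give

$$\int_0^1e^{v_1}\ge\int_0^1e^{v}\int_0^1e^{v_1-v}\ge\kappa^{-1}\exp\int_0^1v_1.$$

Direct integration gives $\exp\int_0^1v_1=(e/16)\,e^{1/192}>0.1707$. Using $x/(1+x)^2\le1/4$,

$$\int_0^1e^{v_1}\le\log2-\frac12+\frac14\int_0^{1/4}(e^{x/6}-1)\,dx<0.1945.$$

Therefore $\kappa>0.1707/0.1945>7/8$. ■

*Remark:* This input satisfies a power constraint. We do not claim that its amplitude is bounded.

Since $R_n$ is nonincreasing, Theorems 1, 3, 4 and 5 can be inverted to give sample complexities.

**Corollary 1:** For the one-tap model, put

$$\Lambda(\epsilon)=\frac{\epsilon^2L(\epsilon)}{2\sigma^2q^2\log(1/\epsilon)}.$$

As $\epsilon\to0$:

1. Every input of power at most one has $\limsup\Lambda\ge1/e\approx0.368$.
2. The input of Theorem 5 has $\lim\Lambda<8/(7e)\approx0.420$.
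3. The inputs of Theorem 4 almost surely have $\lim\Lambda=e^{\gamma_E-1}\approx0.655$.

## VII. CONCLUSIONS

For a fixed open-loop input of finite power, the optimal rate under $\mathcal H_2$ or $\mathcal H_\infty$ unmodeled dynamics is $\sqrt{\log n/n}$. White noise achieves it with a linear algorithm, and neither nonlinear algorithms nor the weaker minimax criterion improve it. For the one-tap model and unit power, the best constant lies between $1/e$ and $8/(7e)$. A designed input thus saves, asymptotically, more than a third of the data needed by white noise. The exact best constant remains open, as does the case of inputs chosen adaptively from past outputs.

## VIII. APPENDIX

*(Proof of Lemma 5)* First take $t=t_j$. Write $\varphi=\varphi_j$, let $M=O(j^{1/4})$ bound its derivatives, and put $a_k=\sqrt{2t}\,e^{-kt}$. Then $\sum a_k^3=O(t^{1/2})$ and $\sum a_k^4=O(t)$. Let $Y=\int\varphi(U_t)$.

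Replace the $u_k$ one at a time by standard normal variables, as in Lindeberg's method. Taylor's formula shows that $\mathbb EY$ changes by $O(M\sum a_k^3)=O(Mt^{1/2})$. For the resulting Gaussian series,

$$\mathbb E|U_t|^2=1+O(t),\qquad\mathbb EU_t^2=\frac{2t}{1-e^{-2t+2i\omega}}.$$

The modulus of the second expression has mean $O(t\log(1/t))$ over $\omega$. For centered Gaussian vectors in the plane, changing the covariance changes the expectation of $\varphi$ by at most $CM$ times the norm of the change. Consequently $|\mathbb EY-\mathbb E\varphi(Z)|=O(Mt^{1/2})$.

To bound the variance, replace $u_k$ by an independent copy, and let $D_k$ be the difference. By Taylor's formula, $Y$ changes by at most

$$a_k|D_k|\,b_k+CMa_k^2D_k^2,$$

where $b_k$ is the modulus of the $k$th Fourier coefficient of $(\partial_x\varphi+i\partial_y\varphi)(U_t)$. Bessel's inequality gives $\sum b_k^2\le CM^2$. Also

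$$\mathbb E\sup_ka_k^2D_k^2\le\Big(\sum_ka_k^4\,\mathbb ED_k^4\Big)^{1/2}=O(t^{1/2}).$$

The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Hence

$$\operatorname{Var}Y=O(M^2t^{1/2})=O(j^{-5/2}).$$

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|Y-\mathbb EY|\le j^{-1/2}$ for all large $j$.

Finally, $u$ almost surely has finite power. So (1) gives $\|U_t-U_{t_j}\|_2=O(1/j)$ for $t\in[t_{j+1},t_j]$. This changes $Y$ by $O(M/j)=O(j^{-3/4})$. ■

*(Proof of Equation 11)* We use Talenti's rearrangement method [14]. Away from its logarithmic singularity, $V$ is real analytic and nonconstant. Its level sets have zero area, and it has finitely many critical values, among them its values at the cone points of orders $2$ and $3$. Hence $v$ is continuous and piecewise smooth.

Let $s=v(x)$ be a regular value. Let $\ell$ be $18$ times the length of $\{V=s\}$ in $\Sigma$. The divergence theorem on $\{V>s\}$ and the coarea formula give

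$$18\oint_{V=s}|\nabla V|=4\pi(1-x),\qquad18\oint_{V=s}\frac1{|\nabla V|}=\frac{4\pi}{v'(x)}.$$

By Cauchy–Schwarz,

$$v'(x)\le16\pi^2(1-x)/\ell^2. \tag{12}$$

Since $\nabla^2V=-1$ away from the singularity, $V$ has no local minimum there. Thus $\{V<s\}$ is connected and contains the cone point of order $18$. Its complement in the sphere is a union of disjoint topological discs.

We apply the hyperbolic isoperimetric inequality, which states that a Jordan domain of area $A$ has squared perimeter at least $4\pi A+A^2$. There are two cases.

(A) One of the discs contains both remaining cone points. The other side of its boundary is then a disc that contains $\{V<s\}$ and only the cone point of order $18$. This disc lifts $18$-fold to a Jordan domain of area at least $4\pi x$ and perimeter at most $\ell$. Hence $\ell^2\ge16\pi^2x(1+x)$.

(B) Each disc contains at most one cone point, of order at most $3$. A disc of area $A_i$ and perimeter $\ell_i$ lifts $k$-fold to a Jordan domain, with $k\le3$. This gives $\ell_i^2\ge4\pi A_i/3$. Since $18\sum A_i=4\pi(1-x)$,

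$$\ell^2\ge18^2\sum_i\ell_i^2\ge96\pi^2(1-x).$$

Substituting either bound into (12) proves (11). ■

## REFERENCES

[1] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

[2] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[3] A. Eskin and C. McMullen. Mixing, counting, and equidistribution in Lie groups. *Duke Mathematical Journal*, 71:181–209, 1993.

[4] A. Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Transactions on Information Theory*, 44:644–658, 1998.

[5] A. H. Gray and J. D. Markel. A spectral-flatness measure for studying the autocorrelation method of linear prediction of speech analysis. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 22:207–217, 1974.

[6] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

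[7] H. Hedenmalm. Bloch functions, asymptotic variance, and geometric zero packing. arXiv:1602.03358, 2016.

[8] H. Hedenmalm. Geometric folding and maximal asymptotic variance. arXiv:2611.09697, 2026.

[9] L. Reichel and L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra and its Applications*, 162–164:153–185, 1992.

[10] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91:245–301, 1954.

[11] V. Saligrama. A convex analytic approach to system identification. *IEEE Transactions on Automatic Control*, 50, 2005.

[12] T. Sarkar, A. Rakhlin, and M. A. Dahleh. Finite time LTI system identification. *Journal of Machine Learning Research*, 22:1–61, 2021.

[13] Y. Suzuki, F. Asano, H.-Y. Kim, and T. Sone. An optimum computer-generated pulse signal suitable for the measurement of very long impulse responses. *Journal of the Acoustical Society of America*, 97:1119–1123, 1995.

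[14] G. Talenti. Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa*, 3:697–718, 1976.

[15] S. Tu, R. Boczar, A. Packard, and B. Recht. Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791, 2017.

[16] S. Venkatesh and M. A. Dahleh. On system identification of complex systems from finite data. *IEEE Transactions on Automatic Control*, 46:235–257, 2001.

[17] B. Wahlberg. System identification using Laguerre models. *IEEE Transactions on Automatic Control*, 36:551–562, 1991.

[18] L. Y. Wang and G. G. Yin. Persistent identification of systems with unmodeled dynamics and exogenous disturbances. *IEEE Transactions on Automatic Control*, 45:1246–1256, 2000.
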